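\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Recovering Networks from Aggregated Relational Data\\ with Unknown Trait Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Aggregated relational data (ARD) record how many links each of $N$ agents has to people with each of $K$ traits. \citet{aal} state an error bound of order $1/K$ for networks of bounded effective rank, allowing trait probabilities that are unknown and related to the network. We show that no estimator satisfies this bound, and we find the rate that replaces it. Under their assumption on traits, two penalized regressions recover an undirected network of effective rank $R$ with mean squared error of order $\sqrt{R/K}+Rs^2/K^2$. Here $s=O(\sqrt N)$ measures how far the matrix of trait probabilities is from low rank. For networks of exact rank $r$ the error is of order $r/K$, whatever the value of $s$. The rates $\sqrt{R/K}$ and $r/K$ cannot be improved for binary links. For weighted links the two-term rate is minimax optimal when $s\sqrt R\log N\le K\le N/\log^2N$.
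\end{abstract}

\section{Introduction}

A survey that asks people to count their friends with various traits costs much less than a network census. \citet{breza20} use such aggregated relational data (ARD) to fit a parametric model of link formation. \citet{aal}, henceforth AAL, replace the parametric model with the condition that the matrix of link probabilities has low effective rank. An attractive feature of their framework is how little it asks of the traits. Traits are drawn independently, but every agent may have her own unknown probability of having each one. These probabilities may depend in any way on the fixed effects that drive link formation.

Proposition 1 of AAL implies that, for a network of effective rank $R$, a nuclear-norm penalized regression on $K$ traits has mean squared error of order $\sqrt R/K$. That proposition is incorrect, and we show that changing the estimator does not rescue it. The question it addresses is therefore open: how well can the network be recovered under such a weak assumption on traits?

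We make two contributions. The first is an estimator for undirected networks in which all $N$ agents respond. Under AAL's assumption on traits, its mean squared error is at most a constant times
\begin{equation}\label{rate}
\sqrt{\frac RK}+\frac{Rs^2}{K^2},
\end{equation}
where $s$ is the spectral distance from the matrix of trait probabilities to the matrices whose rank is a small fixed fraction of $K$. If the network has exact rank $r$, the error is of order $r/K$ for every value of $s$. We also bound the error in spectral norm. The bounds have no logarithmic factors and need no eigenvalue gap, incoherence, or positive semidefiniteness.

The second contribution is to show that both terms of \eqref{rate} are necessary. The first is present even for binary links and traits assigned by fair coins. The second is the cost of using traits whose distribution the researcher does not control. Our proof that it is necessary allows link weights in $[0,1]$, as does our upper bound. We do not know whether the second term can be reduced for binary links.

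Other theory for ARD treats more structured settings. \citet{breza23} prove consistency in parametric models. \citet{dwa,dwb} study identification and community recovery in block models. \citet{tseng} characterizes the minimax risk in a two-community model when the traits partition the population. He also describes a conference presentation by Hayes and coauthors, which gives spectral bounds for low-rank networks under assumptions on degrees, conditioning, and the alignment of trait and signal subspaces. To our knowledge, no earlier work gives a valid rate under AAL's assumptions or identifies the second term of \eqref{rate}.

Our first regression is a regularized Nystr\"om approximation \citep{ws}. Related methods are analyzed by \citet{tropp}, by \citet{np} and \citet{bmr} for indefinite matrices, and by \citet{msz} with noise. In that literature the analyst chooses the distribution of the sketching matrix. Here its mean is unknown and may be tailored to the target. Our second regression is the singular value thresholding of \citet{klt}; see also \citet{chatterjee}.

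\section{ARD as a Regression on Trait Totals}

Let $G$ be the $N\times N$ matrix of links and $W$ the $K\times N$ matrix of trait indicators, with $K\le N$. The researcher sees $W$ and $Y=WG$. Write $\mu=E[W]$. Our first assumption is that of AAL's Proposition 1.

\begin{assumption}\label{traits}
The entries of $W$ are independent, and $K^{-1}\sum_{l=1}^K\mu_{lj}(1-\mu_{lj})\ge\nu>0$ for every agent $j$.
\end{assumption}

\begin{assumption}\label{links}
$G$ is symmetric, has zero diagonal, and is independent of $W$. The entries $g_{ij}$, $i<j$, are independent, take values in $[0,1]$, and have means $m_{ij}$.
\end{assumption}

Both assumptions are conditional on the agents' fixed effects, so $\mu$ and the symmetric matrix $M=(m_{ij})$ can be related arbitrarily. We allow any values in $[0,1]$ on the diagonal of $M$. The loss is $\MSE=N^{-2}\norm{\hat M-M}_F^2$. We write $\sigma_l(\cdot)$ for the $l$th largest singular value and $\norm{\cdot}$ for the spectral or Euclidean norm. The effective rank is $ER(M)=\norm M_{nuc}^2/\norm M_F^2$.

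\subsection{Motivation for Using Symmetry}

AAL regress $Y$ on $W$ with a nuclear-norm penalty. Projecting the columns of any candidate onto the row space of $W$ preserves its fit and does not raise its penalty. The unconstrained regression thus has no reason to look outside a $K$-dimensional subspace. Correspondingly, the restricted strong convexity inequality in their Lemma 1 fails in the null space of $W$, and their proof requires it in data-dependent directions.

Low rank alone cannot supply the missing directions. Proposition \ref{scope} in the appendix shows that networks of rank at most two cannot be recovered from few traits if links are directed or if a fixed share of agents does not respond. What helps is symmetry: an agent's own answers tell us how she enters everyone else's.

\subsection{Regression Formulation}

Normalize the traits and the responses by setting
\begin{equation}\label{norml}
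Q=W'(WW'+NI)^{-1/2},\qquad Z=Y'(WW'+NI)^{-1/2},\qquad S=Q'Z.
\end{equation}
Then $\norm Q\le1$, $Z=GQ$, and $S=Q'GQ$. The rows of $Z$ are the agents' responses, and the rows of $S$ total these responses by trait.

Suppose that $M=AQ'M$ for some $N\times K$ matrix $A$. Multiplying by $Q$ suggests that $Z\approx AS$, an equation in which only $A$ is unknown. We therefore regress $Z$ on $S$ and use the coefficients to estimate $M\approx AZ'$.

\subsection{Adding Two Penalties}

The first step is the ridge regression
\begin{equation}\label{ridge}
\hat A_\lambda=\argmin_A\ \norm{Z-AS}_F^2+\lambda\norm A_F^2=ZS(S^2+\lambda I)^{-1},
\end{equation}
with $\hat A_0=ZS^+$, where $+$ denotes the pseudoinverse. Let $\alpha=C_0\sqrt{N/(\nu K)}$, where $C_0$ is the numerical constant of Lemma \ref{re}. Let $\hat\lambda$ be the smallest $\lambda\ge0$ with $\norm{\hat A_\lambda}\le2\alpha$, and put $\tilde M=\hat A_{\hat\lambda}Z'$. The second step is
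\begin{equation}\label{soft}
\check M=\argmin_L\ \tfrac12\norm{\tilde M-L}_F^2+\tau\norm L_{nuc}.
\end{equation}
Our estimator $\hat M$ truncates the entries of $\check M$ to $[0,1]$.

\subsection{Implementation Details}

Both regressions have closed forms. Since $\norm{\hat A_\lambda}$ is continuous and nonincreasing in $\lambda$, the value $\hat\lambda$ can be found by bisection. The first step needs only the lower bound $\nu$. The penalty $\tau$ also depends on upper bounds for $R$ and $s$ when the rank is not exactly low. Appendix \ref{algo} lists the steps.

\section{Why the Estimator Works}

Although $W$ has a large null space, the randomness in the traits keeps it away from any one fixed subspace of dimension a small multiple of $\nu K$. This holds for every $\mu$. We apply it to the column space of a low-rank approximation to $M$ and obtain a coefficient matrix $A$ of norm at most $\alpha$. The remainder of $M$ then acts as measurement error in $S$, and $\mu$ can magnify this error. We choose the approximation so that the leading singular vectors of $\mu$ annihilate the remainder. Only the trailing singular values of $\mu$ then matter.

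Accordingly, for a small numerical constant $c_0$, define
\begin{equation}\label{kst}
k=\lfloor c_0\nu K\rfloor,\qquad s=\sigma_{k+1}(\mu),\qquad t=\sum_{l>k}\sigma_l(M).
\end{equation}
In this section $\nu$ is fixed and $\lesssim$ hides constants that depend on it.

\subsection{Mean Squared Error}

Proposition \ref{upper} shows that, with probability exponentially close to one in $K$,
\[
\norm{\tilde M-M}\lesssim\frac N{\sqrt K}+\Big(1+\frac{s^2}K\Big)\frac tK,
\qquad
\norm{\hat M-M}_F^2\le64\sum_l\min\{\sigma_l(M)^2,\tau^2\},
\]
where $\tau$ is at least a large multiple of the first bound. Since $t\le\norm M_{nuc}\le N\sqrt{ER(M)}$, this gives \eqref{rate}. The following examples show how the two terms behave.

\begin{example}[Block Models and Random Dot Product Graphs]
If $\rank M\le r\le k$, then $t=0$ and $\MSE\lesssim r/K$ for every $\mu$. The nonzero eigenvalues of $M$ may have any signs and sizes.
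\end{example}

\begin{example}[Latent Space Model]
Let $m_{ij}=F(v_i+v_j+\zeta z_i'z_j)$, where $F$ is logistic, $z_i\in\mathbb R^p$, and the argument of $F$ lies in a fixed bounded interval. As $F$ is analytic, a polynomial of degree $q$ approximates it on that interval with error exponentially small in $q$. The resulting matrix has rank at most $(q+1)^{p+2}$. Taking $q$ of order $\log N$ shows that $t\le1$ once $K$ exceeds a multiple of $(\log N)^{p+2}$. Taking $q$ of order $\log K$ then gives $\MSE\lesssim(\log K)^{p+2}/K$ for every $\mu$, with a constant that also depends on $p$ and the interval.
\end{example}

\begin{example}[Bounded Effective Rank]
Suppose only that $ER(M)$ is bounded. If trait probabilities depend on at most $k$ latent types, then $s=0$ and $\MSE\lesssim K^{-1/2}$. If $ER(\mu)$ is bounded, then $s^2\lesssim N/K$ and $\MSE\lesssim K^{-1/2}+N/K^3$. In all cases $s^2\le\norm\mu_F^2/(k+1)\lesssim N$, so $\MSE\lesssim K^{-1/2}+N/K^2$.
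\end{example}

\subsection{Lower Bounds}

Let $K\le N/\log^2N$, $R\ge2$, $s\le\sqrt N$, and $\nu\le1/8$. Proposition \ref{lower} shows that every estimator has worst-case expected error at least a constant times
\[
\min\Big\{1,\sqrt{\frac RK}\Big\}+\min\Big\{\frac{Rs^2}{K^2},\frac1{\log^2N}\Big\}.
\]
So \eqref{rate}, capped at one, is the minimax rate under Assumptions \ref{traits} and \ref{links} whenever $K\ge s\sqrt R\log N$.

The first term is proved with binary links and fair-coin traits, the design of AAL's simulations. At $K\approx\sqrt N$ the failure probability in their Proposition 1 is negligible. Truncating their estimator to $[0,1]$ would then give expected error $O(1/K)$ for bounded $R$, which the lower bound rules out.\footnote{The convention for the diagonal plays no role. Setting it to zero changes $\norm M_{nuc}$ and $\norm M_F^2$ by at most $N$, so the matrices in our proof keep a bounded effective rank.}

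The second term separates effective rank from exact rank. With $K\approx\sqrt N$ traits, networks of bounded rank are recovered with error $O(N^{-1/2})$. For weighted networks of effective rank at most two, the worst-case error is at least of order $1/\log^2N$.

\section{Conclusion}

An undirected network can be recovered from ARD without a model for the traits. If the network has exactly low rank, unknown trait probabilities cost only a constant factor. If it has low effective rank, they add a term of order $Rs^2/K^2$. It remains to settle whether binary links allow a smaller term. Their higher moments are determined by their means, and \citet{tseng} shows that such moments can be informative. Sharp rates for sparse networks, and for the links among a subsample of respondents, are also not covered here.

\appendix
\section{Estimation Algorithm}\label{algo}

The inputs are $Y$, $W$, $\alpha$, and $\tau$.
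\begin{enumerate}
\item Form $Z$ and $S$ by \eqref{norml}.
\item Find the smallest $\lambda\ge0$ for which the matrix $\hat A_\lambda$ in \eqref{ridge} has norm at most $2\alpha$, and set $\tilde M=\hat A_\lambda Z'$.
\item Replace each singular value $\sigma$ of $\tilde M$ by $\max\{\sigma-\tau,0\}$. This solves \eqref{soft}.
\item Truncate the entries to $[0,1]$ and return the result.
\end{enumerate}

\section{Proofs and Further Details}

Throughout, $c$ and $C$ are positive numerical constants whose values may change between occurrences.

\subsection{The Upper Bound}

\begin{proposition}\label{upper}
There are numerical constants $c_0,C_0,c,C$ with the following property. Suppose Assumptions \ref{traits} and \ref{links} hold, define $k,s,t$ by \eqref{kst}, and let
\[
\varepsilon=C\left(\frac N{\nu\sqrt K}+\frac{(K+s^2)\,t}{(\nu K)^2}\right).
\]
With probability at least $1-Ce^{-c\nu K}$, we have $\norm{\tilde M-M}\le\varepsilon$ and, for every $\tau\ge2\varepsilon$,
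\[
\norm{\hat M-M}_F^2\le64\sum_{l=1}^N\min\{\sigma_l(M)^2,\tau^2\}.
\]
\end{proposition}

Let $\Xi=W-\mu$. We use the convex concentration inequality of \citet{tal} in the following form. If $f\ge0$ is convex and $b$-Lipschitz in the Frobenius norm, then
\begin{equation}\label{conc}
P\big(|f(\Xi)-(Ef(\Xi)^2)^{1/2}|>bx\big)\le Ce^{-cx^2}.
\end{equation}
For a fixed matrix $B$ and unit vector $y\in\mathbb R^K$, the function $\norm{B'\Xi'y}$ is convex and $\norm B$-Lipschitz, with mean square at most $\norm B_F^2$. A union bound over a $1/2$-net of $5^K$ vectors $y$ gives
\begin{equation}\label{xib}
\norm{\Xi B}\le C\big(\norm B_F+\sqrt K\norm B\big)\quad\text{with probability at least }1-Ce^{-K}.
\end{equation}

The proof rests on two lemmas. The first takes the place of restricted strong convexity. It concerns a single fixed subspace.

\begin{lemma}\label{re}
Suppose Assumption \ref{traits} holds, $c_0$ is small enough, and $C_0$ is large enough. Let $\mathcal U\subset\mathbb R^N$ be a nonrandom subspace of dimension at most $4k$. With probability at least $1-Ce^{-c\nu K}$, we have $\norm{Q'u}\ge\norm u/\alpha$ for all $u\in\mathcal U$.
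\end{lemma}

\begin{proof}
By \eqref{xib} we may assume $\norm\Xi\le C\sqrt N$. Then $WW'+NI\preceq C(\mu\mu'+NI)$, so
\[
\norm{Q'u}^2\ge c\norm{J_0Wu}^2/N,\qquad J_0=\sqrt N(\mu\mu'+NI)^{-1/2}.
\]
Note that $\norm{J_0}\le1$ and $(J_0^2)_{ll}\ge N/((\mu\mu')_{ll}+N)\ge1/2$. Let $\Pi$ be the orthogonal projection onto $J_0\mu\,\mathcal U$ and put $J=(I-\Pi)J_0$. For $u\in\mathcal U$ we have $\norm{J_0Wu}\ge\norm{JWu}=\norm{J\Xi u}$.

The coordinates of $\Xi u$ are independent and centered. Their variances are at most $\norm u^2/4$ and sum to at least $\nu K\norm u^2$. Since $J'J=J_0^2-J_0\Pi J_0$ and $\tr(J_0\Pi J_0)\le4k$,
\[
|u|_*^2:=E\norm{J\Xi u}^2\ge(\nu K/2-k)\norm u^2\ge\nu K\norm u^2/4.
\]
If $|u|_*=1$, then \eqref{conc} shows that $\norm{J\Xi u}\in[3/4,5/4]$ except with probability $Ce^{-c\nu K}$. The $|\cdot|_*$-unit sphere of $\mathcal U$ has a $1/8$-net of size $17^{4k}$, so for small $c_0$ the same holds on the whole net. The maximum of $\norm{J\Xi u}$ on the sphere is then at most $10/7$, and the minimum is at least $3/4-10/56>1/2$. Hence $\norm{Q'u}^2\ge c\nu K\norm u^2/N$.
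\end{proof}

The second lemma is a deterministic bound for the ridge step. It holds for every $W$.

\begin{lemma}\label{det}
Let $L$ be symmetric, with $\norm{Q'u}\ge\norm u/\alpha$ on its column space. Put $D=G-L$. Then
\[
\norm{\tilde M-L}\le6\alpha\norm{DQ}+6\alpha^2\norm{Q'DQ}.
\]
\end{lemma}

\begin{proof}
Let $U$ be an orthonormal basis of the column space and $A=U(Q'U)^+$. Then $\norm A\le\alpha$ and $L=AQ'L=LQA'$. Therefore $Z=AS+e$, where $e=(I-AQ')DQ$ has norm at most $\delta:=\norm{DQ}+\alpha\norm{Q'DQ}$. From $|x|/(x^2+\lambda)\le1/(2\sqrt\lambda)$ we get
\[
\norm{\hat A_\lambda}\le\alpha+\frac\delta{2\sqrt\lambda},\qquad
\norm{Z-\hat A_\lambda S}=\norm{\lambda Z(S^2+\lambda I)^{-1}}\le\frac{\alpha\sqrt\lambda}2+\delta.
\]
The first inequality gives $\hat\lambda^{1/2}\le\delta/(2\alpha)$. Writing $\hat A=\hat A_{\hat\lambda}$, the second gives $\norm{(I-\hat AQ')GQ}\le5\delta/4$. The cases $\delta=0$ and $\hat\lambda=0$ follow by continuity in $\lambda$. Since $\norm{(I-\hat AQ')DQ}\le2\delta$, we obtain $\norm{(I-\hat AQ')LQ}\le13\delta/4$. Finally,
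\[
\tilde M-L=\hat AQ'D-(I-\hat AQ')LQA',
\]
and the right side has norm at most $2\alpha\delta+13\alpha\delta/4\le6\alpha\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Let $T_0$ be $M$ with its $2k$ eigenvalues of largest magnitude set to zero. Let $\Pi$ project onto the $k$ leading right singular vectors of $\mu$. Define the nonrandom symmetric matrices
\[
T=(I-\Pi)T_0(I-\Pi),\qquad L=M-T,\qquad B=(T^2)^{1/4}.
\]
Then $\rank L\le4k$, $\norm B_F^2=\norm T_{nuc}\le t$, and $\norm B^2=\norm T\le t/(k+1)\le Ct/(\nu K)$. Because $\Pi B=0$, we also have $\norm{\mu B}\le s\norm B$. Thus on the event \eqref{xib},
\[
\alpha^2\norm{Q'B}^2\le\frac{\alpha^2}N\norm{WB}^2\le\frac C{\nu K}\big((s^2+K)\norm T+t\big)\le C\beta,
\qquad\beta:=\frac{(K+s^2)t}{(\nu K)^2}.
\]
Since $T=B\operatorname{sign}(T)B$ and $\norm B^2\le C\beta$, each of $\norm T$, $\alpha\norm{TQ}$, and $\alpha^2\norm{Q'TQ}$ is at most $C\beta$.

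Next, the diagonal part of $G-M$ has norm at most one. By Hoeffding's inequality, $P(|x'(G-M)x|>1+y)\le2e^{-cy^2}$ whenever $\norm x\le1$. Condition on $W$ and use $1/4$-nets of the spheres in $\mathbb R^N$ and $\mathbb R^K$. With probability at least $1-Ce^{-K}$,
\[
\norm{G-M}\le C\sqrt N,\qquad\norm{Q'(G-M)Q}\le C\sqrt K.
\]
Apply Lemma \ref{re} to the column space of $L$ and Lemma \ref{det} to $D=(G-M)+T$. This gives $\norm{\tilde M-M}\le C(\alpha\sqrt N+\alpha^2\sqrt K+\beta)\le\varepsilon$.

For the second claim, let $q$ be the number of singular values of $M$ above $\tau/2$, and let $M_q$ be the best rank-$q$ approximation of $M$. Weyl's inequality gives $\rank\check M\le q$. Also $\norm{\check M-M_q}\le\tau+\varepsilon+\tau/2\le2\tau$. Hence
\[
\norm{\check M-M}_F^2\le16q\tau^2+2\sum_{l>q}\sigma_l(M)^2\le64\sum_l\min\{\sigma_l(M)^2,\tau^2\}.
\]
Truncation to $[0,1]$ does not increase the error.
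\end{proof}

\begin{corollary}\label{cor}
Suppose Assumptions \ref{traits} and \ref{links} hold.
\begin{enumerate}
\item[(a)] If $ER(M)\le R$ and $\sigma_{k+1}(\mu)\le s$, take $\tau=2\varepsilon$, evaluated at this $s$ and $t=N\sqrt R$. Then $E[\MSE]\le C\nu^{-2}\min\{1,\sqrt{R/K}+Rs^2/K^2\}$.
\item[(b)] If $\rank M\le r$, where $r\ge1$, take $\tau=2\varepsilon$, evaluated at $t=0$. Then $E[\MSE]\le Cr/(\nu^2K)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The sum in Proposition \ref{upper} is at most $\tau\norm M_{nuc}\le\tau N\sqrt R$ in case (a) and at most $r\tau^2$ in case (b). Since $\MSE\le1$, the exceptional event contributes at most $C/(\nu K)$, and the cases $R>K$ and $r>k$ are trivial.
\end{proof}

\subsection{The Lower Bound}

\begin{proposition}\label{lower}
Let $N$ exceed a numerical constant, and let $1\le K\le N/\log^2N$, $R\ge2$, and $0\le s\le\sqrt N$. The following hold for every estimator based on $(Y,W)$. The suprema are over models satisfying Assumptions \ref{traits} and \ref{links} with $\nu=1/8$.
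\begin{enumerate}
\item[(a)] Let links be binary and $\mu=\frac12\one\one'$. The supremum of $E[\MSE]$ subject to $ER(M)\le R$ is at least $c\min\{1,\sqrt{R/K}\}$. For $r\ge3$, the supremum subject to $\rank M\le r$ is at least $c\min\{1,r/K\}$.
\item[(b)] Let links take values in $[0,1]$. The supremum of $E[\MSE]$ subject to $ER(M)\le R$ and $\norm{\mu-\frac12\one\one'}\le s$ is at least $c\min\{Rs^2/K^2,1/\log^2N\}$.
\end{enumerate}
\end{proposition}

The condition on $\mu$ in (b) implies $\sigma_2(\mu)\le s$, so these models are covered by Corollary \ref{cor}(a) when $k\ge1$. When $k=0$, $K$ is bounded and the rate is constant.

We use two elementary observations. First, if $M=\frac12\one\one'+\Delta$, then
\begin{equation}\label{erb}
\max_{i,j}|\Delta_{ij}|\le1/4\ \text{ and }\ \norm\Delta_{nuc}\le N\sqrt R/32\quad\Longrightarrow\quad ER(M)\le R.
\end{equation}
Indeed, $\norm M_{nuc}\le\norm M_F+2\norm\Delta_{nuc}$ and $\norm M_F\ge N/4$, while $1+\sqrt R/4\le\sqrt R$.

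Second, let $I(\cdot\,;\cdot)$ denote mutual information in nats, and let $\theta$ consist of $q$ independent fair bits. Let $e_b$ be the smallest error probability for guessing $\theta_b$ from some data. Then
\begin{equation}\label{bits}
I(\theta;\text{data})\le q/8\quad\Longrightarrow\quad q^{-1}\textstyle\sum_be_b\ge1/4.
\end{equation}
This follows from $\sum_bI(\theta_b;\text{data})\le I(\theta;\text{data})$, Pinsker's bound $e_b\ge\frac12-\sqrt{I(\theta_b;\text{data})/2}$, and concavity.

Part (a) needs a bound on what all the responses together reveal about one agent. The collision count in its proof is that of the coin-weighing argument of \citet{er}.

\begin{lemma}\label{star}
Let $G$ be a uniformly random graph on $p$ agents, with independent fair-coin traits $W$ and $K\log^2p\le Cp$. Obtain $X$ from $G$ by flipping each link indicator independently with probability $1/4$. Let $X_{(i)}$ collect the indicators of $X$ that involve agent $i$. Then $I(X_{(i)};WG,W)\le CK$.
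\end{lemma}

\begin{proof}
Each entry of $Y=WG$ is binomial, so its entropy is at most $\frac12\log p+C$. Thus $H(Y\mid W)\le pK(\frac12\log p+C)$.

To bound $H(Y\mid X,W)$ from below, apply the chain rule to the columns of $Y$. For column $i$, condition further on all links involving agents $1,\dots,i-1$. What remains is the vector of trait counts among the $l=p-i$ later agents. Take two copies of these $l$ links that are independent given $X$. They differ in each position independently with probability $3/8$, and so in at least $l/4$ positions except with probability $e^{-l/32}$. If they differ in $j\ge1$ positions, a fair-coin trait gives them equal counts with probability at most $j^{-1/2}$. All $K$ counts therefore agree with probability at most $e^{-l/32}+(4/l)^{K/2}$.

Conditional entropy is at least minus the logarithm of this collision probability. Column $i$ thus contributes at least $\frac K2\log l-CK$ when $l\ge16K\log p$. Since $\sum_{l=1}^{p-1}\log(p/l)\le p$,
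\[
H(Y\mid X,W)\ge\tfrac12pK\log p-CpK-CK^2\log^2p.
\]
Hence $I(X;Y,W)\le CpK$. The indicators of $X$ are independent and each involves two agents, so Shearer's inequality gives $\sum_iI(X_{(i)};Y,W)\le2I(X;Y,W)$. The $p$ terms are equal by symmetry.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}(a)]
Fix an integer $1\le q\le K$ and set $\delta=c\sqrt{q/K}\le1/4$. Take disjoint sets $V_1,V_2$ of $n=\lfloor N/2\rfloor$ agents. Split $V_2$ into $q$ blocks of size at least $n/(2q)$, and let $b(j)$ be the block of $j$. With independent fair signs $\theta_{ib}$ and $\xi_j$, put
\[
m_{ij}=m_{ji}=\tfrac12+\delta\,\theta_{i,b(j)}\xi_j\qquad(i\in V_1,\ j\in V_2).
\]
Let all other entries be $1/2$. Then $\rank M\le2q+1$ and $\norm{M-\frac12\one\one'}_{nuc}\le N\delta\sqrt q$.

Fix $i\in V_1$ and reveal $\xi$. Let $G^\circ$ and $W^\circ$ be the links and traits within $\{i\}\cup V_2$, and let $Y^\circ=W^\circ G^\circ$. The data are a function of $(Y^\circ,W^\circ)$ and the remaining links and traits. Given $\xi$, the latter are independent of $(\theta_i,G^\circ,W^\circ)$. With $x_j=\theta_{i,b(j)}\xi_j$, it follows that
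\[
I(\theta_i;Y,W,\xi)\le I(\theta_i,\xi;Y^\circ,W^\circ)=I(x;Y^\circ,W^\circ).
\]
The vector $x$ is uniform on $\{-1,1\}^n$. Generate the links of $i$, coded as signs, in two stages. First flip the coordinates of $x$ independently to get $\tilde x$ with $E[x_j\tilde x_j]=4\delta$. Then flip each coordinate with probability $1/4$.

The strong data processing inequality for binary symmetric channels \citep{ag,agkn} states that $I(x;\zeta)\le\rho^2I(\tilde x;\zeta)$ for every Markov chain $x\to\tilde x\to\zeta$ in which $(x_j,\tilde x_j)$ are independent pairs of fair signs with correlation $\rho$. Together with Lemma \ref{star}, it gives $I(\theta_i;Y,W,\xi)\le C\delta^2K\le q/8$.

Guess $\theta_{i,b(j)}$ by the sign of $(\hat m_{ij}-\frac12)\xi_j$. A wrong guess implies $(\hat m_{ij}-m_{ij})^2\ge\delta^2$, so \eqref{bits} gives $E[\MSE]\ge c\delta^2$ on average over the prior. For the first claim, take $q=\lfloor\min\{\sqrt{RK},K\}\rfloor$ and use \eqref{erb}. For the second, take $q=\min\{\lfloor(r-1)/2\rfloor,K\}$.
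\end{proof}

\subsection{The Cost of Unknown Trait Probabilities}

We turn to part (b), with notation local to this subsection. The network will have a leading component governed by an $r\times r$ matrix $\Theta$, plus many small components correlated with $\mu$. The traits magnify the small components, whose distribution is chosen to conceal $\Theta$.

\paragraph{Parameters.} We choose a large numerical constant $\kappa$, then a small one $\eta$, and then small ones $c_1,c_2$. Until the final proof, $C$ and $O(\cdot)$ do not depend on these choices, and $C_\kappa$ depends only on $\kappa$. Assume $s>0$ and put
\[
n=\lfloor N/2\rfloor,\qquad d=2K,\qquad h=c_1\min\{s,K\},\qquad\gamma=h/\sqrt n,\qquad\omega=d/h^2.
\]
If $\omega>\eta/2$, then either $s^2/K$ or $K$ is bounded by a constant, and (b) follows from (a). So assume $\omega\le\eta/2$. Let $r$ be the smallest even integer with $r\ge\omega d/\eta$. As $\omega d\ge1$,
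\begin{equation}\label{par}
1/\eta\le r\le d,\qquad\eta r/2\le\omega d\le\eta r.
\end{equation}

Covering the rank-$r/2$ orthogonal projections on $\mathbb R^r$ by Frobenius balls of radius $x\sqrt r$ requires at least $(c/x)^{r^2/4}$ balls, by a theorem of Szarek \citep[see][]{pajor}. Hence there is a set $\mathcal T$ of at least $e^{r^2}$ symmetric matrices with $\Theta^2=I$ and $\tr\Theta=0$ whose pairwise Frobenius distances are at least $c\sqrt r$.

\paragraph{The prior.} Let $W_1,W_2$ be the traits of two disjoint groups of $n$ agents. Stack $2W_1-\one\one'$ and $2W_2-\one\one'$ into a $d\times n$ matrix $\Omega$, and draw its entries as independent fair signs. A leftover agent receives independent fair-coin traits. With independent standard Gaussian matrices $\Gamma\in\mathbb R^{d\times n}$ and $U\in\mathbb R^{n\times r}$, set
\[
X=\gamma\Omega+\Gamma,\qquad\Pi=I-\one\one'/n,\qquad\Phi=\Pi\,[U,\ X'].
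\]

Independently of these, draw $(\Theta,T,B)$ as follows. Let $v=\kappa^2d$. The matrix $\Theta$ is uniform on $\mathcal T$. The matrix $T$ is an independent symmetric $d\times d$ matrix with density proportional to $\exp(-\norm T_F^2/(4v))$. On $d\times r$ matrices define the self-adjoint operator
\[
\mathcal P_T(D)=D/2+TD\Theta/v.
\]
If $\norm T\le v/4$, its spectrum lies in $[1/4,3/4]$, and we draw $B\in\mathbb R^{d\times r}$ as a centered Gaussian with covariance $\mathcal P_T^{-1}-I$. This covariance has spectrum in $[1/3,3]$. Otherwise we draw $B$ as a standard Gaussian. With $b=B/h$, put
\[
\Lambda=\begin{pmatrix}I\\b\end{pmatrix}\Theta\begin{pmatrix}I\\b\end{pmatrix}'+\begin{pmatrix}0&0\\0&T/h^2\end{pmatrix},
\qquad\Delta=\delta\,\Phi\Lambda\Phi',
\qquad\delta=c_2\min\Big\{\frac{\sqrt R}r,\frac1{\sqrt r\log N}\Big\}.
\]
The block of $M$ between the two groups is $\frac12\one\one'+\Delta$, and all other entries are $1/2$. The link weights are $g_{ij}=m_{ij}$ for $i\ne j$.

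We regard $(X,U,\Theta,T,B)$ as the parameter. Given the parameter, $G$ is nonrandom, and by Bayes' rule the entries of $\Omega$ are independent with means $\tanh(\gamma X_{lj})$. The remaining restrictions of part (b) are checked in the final proof.

\paragraph{What the data reveal.} Since $\one'\Delta=0$, the responses are determined by the traits and $\Omega\Delta$. Suppose $\Sigma=\Omega\Pi\Omega'$ is invertible; otherwise define the following objects arbitrarily. Write $\Omega\Phi=[H_0,H]$, where $H$ is $d\times d$ and almost surely invertible. Define
\[
a=H^{-1}H_0,\quad A=ha,\quad D=A+B,\quad P_1=(I+a'a)^{-1/2},\quad P_2=(I+aa')^{-1/2},
\]
\[
O=\begin{pmatrix}P_1&a'P_2\\-aP_1&P_2\end{pmatrix},\qquad\Psi=\Phi O,\qquad
O'\Lambda O=\begin{pmatrix}\Theta_*&F'/h\\F/h&S/h^2\end{pmatrix}.
\]
The matrix $O$ is orthogonal, and $\Omega\Psi=[0,H_*]$ with $H_*=HP_2^{-1}$. As $\Delta=\delta\Psi(O'\Lambda O)\Psi'$, the matrix $\Omega\Delta$ is a function of $(\Omega,\Psi,F,S)$. We give all four to the researcher. Multiplying out,
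\begin{align}
\Theta_*&=P_1\big[(I-a'b)\Theta(I-b'a)+a'Ta/h^2\big]P_1,\nonumber\\
F&=P_2\big[D\Theta(I-b'a)-Ta/h\big]P_1,\label{blocks}\\
S&=P_2\big[D\Theta D'+T\big]P_2.\nonumber
\end{align}

We need three lemmas. The first describes a typical draw.

\begin{lemma}\label{good}
There is a numerical constant $C_1\ge4$, not depending on $\kappa$ or $\eta$, such that the following event $\mathcal G$ has probability at least $0.95$:
\begin{enumerate}
\item[(i)] $\Sigma$ is invertible, the singular values of $\Psi$ lie in $[\sqrt n/2,2\sqrt n]$, and $\norm{\gamma H_*/h^2-I}\le C_1\sqrt\omega$;
\item[(ii)] $\norm A,\norm B\le C_1\sqrt d$ and $\norm T\le3\kappa d$;
\item[(iii)] $\min_x\norm{D'D-xI}_F^2\le C_1r^2d$ and $|\tr(B\Theta B'+T)|\le C_1\kappa d$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use standard bounds \citep[Chapters 4 and 7]{ver}. An $n\times m$ matrix $V$, $m\le n$, with independent centered entries of sub-Gaussian norm at most $x$ has $\norm V\le Cx\sqrt n$. If the entries have unit variance and $x\le C$, then $\norm{V'V/n-I}\le C\sqrt{m/n}$. Each bound fails with probability at most $2e^{-m}$. Also $\norm T\le3\sqrt{vd}=3\kappa d$ except with probability $2e^{-cd}$. Our choices make $d$ large and make $d/n$, $\gamma$, and $\omega$ small, with $d/n\le\omega$.

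The projection $\Pi$ changes $[U,X']$ and $\Omega'$ by matrices whose norms have mean square $O(d)$. This gives the claim about the singular values of $\Phi$, which are those of $\Psi$. It also gives $\Sigma/n=I+O(\sqrt\omega)$ in spectral norm. Given $\Omega$, the matrix $\Omega\Pi\Gamma'$ has $d$ independent $N(0,\Sigma)$ columns, so
\[
\gamma H=\gamma^2\Sigma+\gamma\Omega\Pi\Gamma'=h^2\big(I+O(\sqrt\omega)\big).
\]
Given $(\Omega,X)$, the columns of $A$ are independent centered Gaussians with covariance $h^2H^{-1}\Sigma(H^{-1})'=I+O(\sqrt\omega)$. Thus $\norm A\le C\sqrt d$ and $P_2=I+O(\omega)$, which proves (i). The covariance of $B$ is at most $3I$, which gives (ii).

For (iii), condition on $(\Omega,X,\Theta,T)$ and use an eigenbasis of $\Theta$. The columns of $B$ are independent, with covariances $(I/2\pm T/v)^{-1}-I$, each sign occurring $r/2$ times. The columns of $D$ add the common covariance of those of $A$. Each entry of $B'B$ and $D'D$ therefore has variance $O(d)$. Both conditional means are diagonal, with two diagonal values that differ by $\tr g(T/v)$, where
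\[
g(x)=(1/2+x)^{-1}-(1/2-x)^{-1}\qquad(|x|\le1/4).
\]
Extend $g$ to an odd Lipschitz function on $\mathbb R$. Then $\tr g(T/v)$ has mean zero by symmetry. By the Hoffman--Wielandt inequality it is a $C\sqrt d/v$-Lipschitz function of $T$, so the Gaussian Poincar\'e inequality bounds its variance by $Cd/v\le C$. Markov's inequality now gives the first bound in (iii). For the second, $\tr(B\Theta B')$ has conditional mean $(r/2)\tr g(T/v)$ and conditional variance $O(rd)$, while $\tr T$ is centered with variance $2\kappa^2d^2$.
\end{proof}

On $\mathcal G$, we have $\norm a^2,\norm b^2\le C\omega$. The matrices $I-P_1$ and $I-P_2$ have rank at most $r$ and norm at most $C\omega$. So \eqref{blocks} gives
\begin{equation}\label{near}
\norm{\Theta_*-\Theta}\le C_\kappa\omega,\qquad
\norm{F-D\Theta}\le C_\kappa\omega\sqrt d,\qquad
\norm{S-F\Theta F'-T}\le C_\kappa\omega d,
\end{equation}
and the last matrix has rank at most $4r$.

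The second lemma says that $(\Omega,\Psi)$ reveals little about $A$. Let $P_0$ be the law under which $(\Omega,\Psi)$, $(\Theta,T,B)$, and $A$ are independent, the first two have their true distributions, and $A$ is standard Gaussian. Under $P_0$ we define $F$ and $S$ by \eqref{blocks}.

\begin{lemma}\label{decouple}
Every event $\mathcal E\subset\mathcal G$ determined by these variables satisfies $P(\mathcal E)\le2e^{C\eta r^2}P_0(\mathcal E)^{1/2}$.
\end{lemma}

\begin{proof}
Condition on $\Omega$. The component of $\Phi$ orthogonal to the columns of $\Pi\Omega'$ is independent of $\Omega\Phi$, and its law is invariant under rotations from the right. It remains independent of $\Omega\Phi$ after multiplication by $O$. The law of $A$ given $\Psi$ is therefore its law given $H_*$.

The density of $(H_0,H)$ is proportional to
\[
\exp\big(-\tfrac12\tr(\Sigma^{-1}(H_0H_0'+HH'))+\gamma\tr H\big).
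\]
Substitute $H_0=Ha$ and then $H=H_*P_2$. The Jacobian is $|\det H_*|^r(\det P_2)^{r+d}$, and $H_0H_0'+HH'=H_*H_*'$. So the conditional density of $A$ is proportional to
\[
u(A)=(\det P_2)^{r+d}\exp\big(-h^2\tr(J(I-P_2))\big),\qquad J=\frac{\gamma(H_*+H_*')}{2h^2}.
\]
Under (i), $\norm{J-I}\le C_1\sqrt\omega\le1/4$. On the set $\norm A\le C_1\sqrt d$, the matrix $I-P_2-aa'/2$ has rank at most $r$ and norm $O(\omega^2)$. On that set,
\[
\log u(A)=-\tfrac12\tr(A'JA)+O(rd\omega).
\]
Let $\varphi_J$ be the density of a matrix with $r$ independent $N(0,J^{-1})$ columns. It gives that set probability at least $1/2$, which bounds the normalizing constant of $u$ from below. The conditional density of $A$ is thus at most $2e^{Crd\omega}\varphi_J$ on the set. Moreover,
\[
\int\frac{\varphi_J^2}{\varphi_I}=\Big(\frac{\det J}{\det(2J-I)^{1/2}}\Big)^r\le e^{Cr\norm{J-I}_F^2}\le e^{Crd\omega}.
\]
Apply the Cauchy--Schwarz inequality in $A$. Then average over the other variables, whose joint law is the same under $P$ and $P_0$, using Jensen's inequality. Finally, $rd\omega\le\eta r^2$ by \eqref{par}.
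\end{proof}

The third lemma shows that $\Theta$ is concealed under $P_0$. This is where the covariance of $B$ matters.

\begin{lemma}\label{hide}
Every function $\hat\Theta$ of $(\Omega,\Psi,F,S)$ satisfies
\[
P_0(\mathcal G\cap\{\hat\Theta=\Theta\})\le\exp\big((C\kappa^{-2}+C_\kappa\eta-1)r^2\big).
\]
\end{lemma}

\begin{proof}
Condition on $(\Omega,\Psi,\Theta)$, and let $p_\Theta$ be the density of $(B,T)$.

We first compute the Jacobian of $(B,T)\mapsto(F,S)$ for fixed $A$. The map from $(B,T)$ to $(h\Lambda_{21},h^2\Lambda_{22})=(B\Theta,B\Theta B'+T)$ is a volume-preserving bijection. It is followed by an affine map. Up to conjugation by a rescaling, the linear part of that map is a diagonal block of the orthogonal map $\Lambda\mapsto O'\Lambda O$ on symmetric matrices. Complementary diagonal blocks of an orthogonal map have equal absolute determinants, and the complementary block here is $\Lambda_{11}\mapsto P_1\Lambda_{11}P_1$. So $(B,T)\mapsto(F,S)$ is a bijection with Jacobian $(\det P_1)^{r+1}$. On $\mathcal G$ this is at least $e^{-C\omega r^2}$.

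Next put $\bar B=F\Theta-A$ and $T_\Theta=S-F\Theta F'$. We claim that on $\mathcal G$,
\[
|\log p_\Theta(B,T)-\log p_\Theta(\bar B,T_\Theta)|\le C_\kappa rd\omega.
\]
By \eqref{near}, both $T$ and $T_\Theta$ have norm at most $4\kappa d\le v/4$. The term $\norm T_F^2/(4v)$ changes by at most $\norm{T+T_\Theta}\norm{T-T_\Theta}_{nuc}/(4v)\le C_\kappa rd\omega$. The conditional covariance of $B$ acts on a space of dimension $rd$, has spectrum in $[1/3,3]$, and changes by at most $C_\kappa\omega$ in norm. Its log determinant therefore changes by at most $C_\kappa rd\omega$. So does the quadratic form, because $\norm B_F\le C\sqrt{rd}$ and $\norm{\bar B-B}_F\le C_\kappa\omega\sqrt{rd}$. This proves the claim.

Integrating over $A$, the law of $(F,S)$ restricted to $\mathcal G$ has density at most $e^{C_\kappa\eta r^2}q_\Theta$, where
\[
q_\Theta(F,S)=\int\varphi_I(A)\,p_\Theta(F\Theta-A,\ S-F\Theta F')\,dA
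\]
is the probability density of $(D\Theta,D\Theta D'+T)$ under $P_0$. By Lemma \ref{good}, \eqref{par}, and \eqref{near}, the restricted law is supported on
\[
\mathcal S=\Big\{(F,S):\ \norm F\le3C_1\sqrt d,\ \ \norm S\le4\kappa d,\ \ \min_x\norm{F'F-xI}_F^2\le4C_1r^2d\Big\}.
\]

On $\mathcal S$ we have $\norm{T_\Theta}\le5\kappa d\le v/4$ for every $\Theta\in\mathcal T$. Given $T$ with $\norm T\le v/4$, the matrix $D=A+B$ is Gaussian with covariance exactly $\mathcal P_T^{-1}$. The exponent in the joint density of $(D,T)$ is therefore
\[
-\frac{\norm D_F^2}4-\frac{\tr(TD\Theta D')}{2v}-\frac{\norm T_F^2}{4v}.
\]
Completing the square in $T$ gives, on $\mathcal S$,
\[
\log q_\Theta(F,S)=\text{const}-\frac{\norm F_F^2}4-\frac{\norm S_F^2}{4v}
+\frac{\norm{F\Theta F'}_F^2}{4v}+\frac r4\log\det\Big(I-\frac{4T_\Theta^2}{v^2}\Big).
\]
Only the last two terms depend on $\Theta$, and we bound their variation in turn.

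Write $F'F=xI+V$ with $\tr V=0$. Then $\norm{F\Theta F'}_F^2=x^2r+\tr(\Theta V\Theta V)$. The first of the two terms thus varies by at most $\norm V_F^2/(2v)\le Cr^2/\kappa^2$. Changing $\Theta$ changes $T_\Theta$ by a matrix of rank at most $r$, so by interlacing its eigenvalue counting function changes by at most $r$. The function $\log(1-4y^2/v^2)$ has total variation at most $C/\kappa^2$ on $|y|\le5\kappa d$. Hence the second term also varies by at most $Cr^2/\kappa^2$.

It follows that $q_\Theta\le e^{Cr^2/\kappa^2}q_{\Theta_0}$ on $\mathcal S$ for a fixed $\Theta_0\in\mathcal T$. The sets $\{(F,S):\hat\Theta=\Theta\}$ are disjoint, so their masses under $q_{\Theta_0}$ sum to at most one. Average over $\Theta$ and use $|\mathcal T|\ge e^{r^2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}(b)]
Fix $\kappa$ large and then $\eta$ small. By Lemmas \ref{decouple} and \ref{hide}, every $\hat\Theta$ satisfies
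\begin{equation}\label{fail}
P(\mathcal G\cap\{\hat\Theta=\Theta\})\le2e^{-r^2/4}\le0.05.
\end{equation}
Conditioning extends this to rules that use independent randomness, such as the traits of a leftover agent.

We check that the parameter usually defines an admissible model. Each of the following three bounds holds with probability at least $0.99$.

First, the variables $\tanh(\gamma X_{lj})$ are independent and centered, with sub-Gaussian norm $O(\gamma)$. Hence $\norm{\mu-\frac12\one\one'}\le C\gamma\sqrt n\le s$ for small $c_1$.

Second, by Bernstein's inequality, every agent's average of $X_{lj}^2$ over her $K$ traits is at most $C(1+K^{-1}\log N)$. Since $\gamma^2\le3c_1^2\min\{1,K^2/N\}$, her average of $\tanh^2(\gamma X_{lj})$ is at most $1/2$. Assumption \ref{traits} then holds with $\nu=1/8$.

Third, $\Lambda$ is independent of $[U,X']$, whose entries are independent, centered, and sub-Gaussian. The Hanson--Wright inequality \citep[Theorem 6.2.1]{ver} and a union bound place every entry of $[U,X']\Lambda[U,X']'$ within $C\norm\Lambda_F\log N$ of its mean given $\Lambda$. That mean is zero off the diagonal and $(1+\gamma^2)\tr(B\Theta B'+T)/h^2$ on it.

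On $\mathcal G$, the last quantity is at most one in absolute value, and \eqref{par} gives $\norm\Lambda_F\le3\sqrt r$ and $\norm\Lambda_{nuc}\le3r$. Multiplying by $\Pi$ on both sides at most quadruples the largest absolute entry. Thus
\[
\max_{i,j}|\Delta_{ij}|\le C\delta\sqrt r\log N,\qquad\norm\Delta_{nuc}\le12\delta nr.
\]
Since $\norm{M-\frac12\one\one'}_{nuc}=2\norm\Delta_{nuc}$, for small $c_2$ the weights lie in $[1/4,3/4]$ and \eqref{erb} gives $ER(M)\le R$.

Now take any estimator of $M$, extended arbitrarily to inadmissible data, and let $\hat\Delta$ be the implied estimator of $\Delta$. Let $\hat\Theta$ be an element of $\mathcal T$ nearest to the upper left $r\times r$ block of $\delta^{-1}\Psi^+\hat\Delta(\Psi^+)'$. On $\mathcal G$, that block is within $4\norm{\hat\Delta-\Delta}_F/(\delta n)$ of $\Theta_*$ in Frobenius norm, and $\norm{\Theta_*-\Theta}_F\le C_\kappa\eta\sqrt r$. By the separation of $\mathcal T$, the event $\mathcal G\cap\{\hat\Theta\ne\Theta\}$ forces $\norm{\hat\Delta-\Delta}_F\ge c\delta n\sqrt r$.

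By Lemma \ref{good} and \eqref{fail}, with probability at least $0.87$ the model is admissible and $\MSE\ge c\delta^2r$. Some admissible parameter value therefore has
\[
E[\MSE]\ge c\delta^2r\ge c\min\{R/r,\ 1/\log^2N\}.
\]
Finally, $r\le2d^2/(\eta h^2)$ gives $R/r\ge c\min\{Rs^2/K^2,R\}$, which completes the proof.
\end{proof}

\subsection{Nonresponse and Directed Links}

AAL also allow directed links, and they allow only $N_1<N$ agents to respond. In the latter case the target is the $N\times N_1$ matrix of link probabilities, and $\MSE$ averages over its entries. Our last result shows why we exclude these cases.

\begin{proposition}\label{scope}
Let $W$ have any distribution independent of the network, and consider any estimator.
\begin{enumerate}
\item[(a)] If $N-N_1\ge8K\log(N+1)$, there is an undirected binary network whose target has rank one and for which $E[\MSE]\ge(N-N_1)/(16N)$.
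\item[(b)] If everyone responds and $\lfloor N/2\rfloor\ge8K\log(N+1)$, there is a directed binary network whose target has rank at most two and for which $E[\MSE]\ge c$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), give each nonrespondent $j$ an independent fair bit $\theta_j$. Link her to all respondents if $\theta_j=1$ and to none otherwise. Set all other entries of the target to one. Given $W$, the responses are determined by the $K$ counts $\sum_jw_{lj}\theta_j$. So $I(\theta;Y,W)\le K\log(N+1)$, and \eqref{bits} applies. An entry that rounds to the wrong bit has squared error at least $1/4$, which gives the bound.

For (b), assign bits to $\lfloor N/2\rfloor$ agents. Let each agent without a bit name $j$ exactly when $\theta_j=1$, and set all other entries to one. The same argument applies.
\end{proof}

\end{document}
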